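# Three Bins Suffice: Representative Binning for Confidence Calibration under a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration is usually audited by comparing accuracy with confidence inside a few bins. Errors of opposite sign can cancel within a bin, so a badly calibrated classifier may pass. Dong et al. (2024) suggested that, under the three-parameter beta prior on the calibration curve, three well-chosen bins should be enough, and they left the choice open. This paper solves that problem for every continuous distribution of confidence scores, with no bound on the parameters. For every reference curve and tolerance $\tau$, there are three bins such that any beta curve matching the reference within $\tau$ on each bin is within $108\tau$ of it in $L_1$. Two bins are not enough. We then construct, without labels, a confidence scale whose $B$ equal bins recover a $1-O(1/B)$ fraction of the true calibration error (TCE) of every beta curve, however small that error is. On this scale, TCE equals the distance to calibration up to a universal factor. Finally, we drop monotonicity. For logistic priors with $d$ crossings, $O(d\log(1/\tau)/\varepsilon)$ bins give binning bias at most $\varepsilon(TCE+\tau)$, and this order is optimal in all three parameters.

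## 1 Introduction

A classifier used for diagnosis or process control is often trusted according to the confidence it reports. That confidence can be far from the probability of being correct (Guo et al. 2017), so it has to be checked. The standard check divides the scores into bins, and it sees only one average per bin.

Earlier work has examined this loss of information from three directions: 1) showing that binning can severely underestimate the true calibration error (Kumar, Liang, and Ma 2019); 2) bounding or reducing the bias of equal-width and equal-mass bins (Roelofs et al. 2022; Futami and Fujisawa 2024); 3) restoring the lost information through a prior on the calibration curve (Dong et al. 2024).

The third direction makes a striking prediction. A beta calibration curve has three parameters, so three bins should do the work of a whole histogram. Dong et al. support this by showing that three exact values determine the curve, and they ask how the three bins should be selected. However, uniqueness does not control the amplification of error. Scores can be extremely concentrated and curves can be arbitrarily steep. In such cases the usual bins can miss essentially all the miscalibration of a beta curve (Proposition 1).

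We therefore study the following question: given a prior on the calibration curve, how many bins are needed, and where should they go, so that miscalibration cannot hide inside them? The contributions are these:

- **Three bins suffice for the beta prior.** At any given tolerance, three bins certify the whole curve with amplification at most 108, uniformly over score distributions and parameters (Theorem 1).
- **One label-free scale serves all tolerances.** Its $B$ equal bins have relative bias $O(1/B)$, which is optimal (Theorem 2). On this scale TCE is a consistent calibration measure with universal constants (Theorem 3).
- **The cost of dropping monotonicity is determined.** For logistic priors with $d\ge2$ crossings, the worst-case number of bins is $\Theta(d\log(1/\tau)/\varepsilon)$ (Theorem 4).

## 2 Background and Related Work

Let $\hat S\in(0,1)$ be the confidence score and let $H\in\{0,1\}$ indicate a correct prediction. Throughout, the law $\mu$ of $\hat S$ is an arbitrary distribution without atoms. We write $\|f\|_I=\int_I|f|\,d\mu$ and $\|f\|=\|f\|_{(0,1)}$.

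### 2.1 Confidence Calibration

The calibration curve is $g(s)=P(H=1\mid\hat S=s)$, and its residual is $r(s)=g(s)-s$. A binning $\mathcal I$ is a partition of $(0,1)$ into intervals, some of which may be empty.

**Definition 1 (True and binned calibration error).**
$$TCE(g)=\|r\|,\qquad ECE_{\mathcal I}(g)=\sum_{I\in\mathcal I}\Big|\int_I r\,d\mu\Big|.$$

The binning bias is exactly the mass that cancels:
$$TCE(g)-ECE_{\mathcal I}(g)=2\sum_{I\in\mathcal I}\min\big(\|r^+\|_I,\|r^-\|_I\big).\tag{1}$$

### 2.2 Estimates of Calibration Curve

Histogram binning estimates $g$ by a step function (Zadrozny and Elkan 2001). Beta calibration (Kull, Silva Filho, and Flach 2017) uses the family
$$\mathcal G=\Big\{g(s)=\frac1{1+s^{-\alpha}(1-s)^{\beta}e^{c}}:\ \alpha,\beta\ge0,\ c\in\mathbb R\Big\}.$$
We call its members *beta curves*. They are nondecreasing and include the diagonal. Dong et al. (2024) fit this family to bin accuracies, averaged over many binnings.

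### 2.3 Estimates of Calibration Error

For Lipschitz curves, standard bins have additive bias $O(1/B)$ and total error $O(N^{-1/3})$ from $N$ samples (Futami and Fujisawa 2024). Other estimators first fit the curve to the labels (Ciosek et al. 2025; Berta et al. 2026). Weaker measures can be estimated without any prior, notably the distance to calibration (Błasiok et al. 2023) and the cutoff error (Rossellini et al. 2025).

If the bins may depend on the labels, three bins trivially capture the TCE of a beta curve: cut where it crosses the diagonal. Searching over such cuts gives root-$N$ estimates by the methods of Devroye and Lugosi (2001). Our question has the opposite order of quantifiers. The bins are fixed first and must work for every curve in the prior. This is what is needed when an audit is specified in advance, or when only bin counts are kept.

### 2.4 Combining Priors with Bins

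Optimal design theory often reduces a $k$-parameter model to $k$ design points (Yang 2010). Those results concern local Fisher information, whereas ours concern the entire family. Kane, Karmalkar, and Price (2017) show that $O(d/\varepsilon)$ Chebyshev intervals preserve the norms of degree-$d$ polynomials under Lebesgue measure. Our residuals do not form a linear space, and Theorem 4 shows that this changes the answer.

The proofs borrow several known ideas. The topological argument on a simplex of cut points follows Tardos (1995) and Kaiser (1997). Theorem 4 uses the Crofton formula (see Edelman and Kostlan 1995), random sampling in the manner of Clarkson and Shor (1989), and a change of density in the manner of Maurey (1974).

## 3 Method

This section addresses three questions: 1) Which three bins should be used at a given tolerance? 2) Which bins work at all tolerances? 3) What do these choices guarantee? Sections 3.1 and 3.2 give the constructions, and Section 3.3 gives the guarantees. All proofs are in the Appendix.

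### 3.1 Selecting Three Bins

Fix a reference curve $g_0\in\mathcal G$. It is the diagonal when a classifier is audited, and the fitted curve when a recalibration is checked. For a three-bin partition $\mathcal I=(I_1,I_2,I_3)$, the largest error that can go unnoticed at tolerance $\tau$ is
$$\Lambda(\mathcal I)=\sup\Big\{\|g-g_0\|:\ g\in\mathcal G,\ \max_j\Big|\int_{I_j}(g-g_0)\,d\mu\Big|<\tau\Big\}.$$
The *representative bins* for $(\mu,g_0,\tau)$ are those that minimize $\Lambda$. The minimum is attained, since $\Lambda$ is lower semicontinuous in the three bin masses.

### 3.2 Selecting a Confidence Scale

The fraction of TCE that can cancel inside an interval $I$ is governed by
$$e(I)=\sup_{g\in\mathcal G,\ \|r\|>0}\frac{\min(\|r^+\|_I,\|r^-\|_I)}{\|r\|}.$$
Let $F(s)$ be the supremum of $\sum_i e(I_i)$ over finite families of disjoint intervals in $(0,s]$, and let $F_\infty=\sup_sF(s)$. We will prove that $F_\infty$ is bounded by a universal constant. The *representative scale* is the strictly increasing map
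$$T(s)=\tfrac12\big(s+F(s)/F_\infty\big).$$
It depends only on $\mu$. Let $\mathcal I_B$ be the binning into the sets $T^{-1}\big([\frac{j-1}B,\frac jB)\big)$, $1\le j\le B$.

### 3.3 Theoretical Guarantee

#### Continuity

A binning is useful only if a small change in its bin averages implies a small change in the curve. Theorem 1 shows that three bins achieve this at any chosen tolerance.

**Theorem 1.** *For every $\mu$, every $g_0\in\mathcal G$ and every $\tau>0$, the representative bins satisfy, for all $g\in\mathcal G$,*
$$\max_{j=1,2,3}\Big|\int_{I_j}(g-g_0)\,d\mu\Big|<\tau\quad\Longrightarrow\quad\|g-g_0\|\le108\,\tau.$$
*In particular, when $g_0$ is the diagonal, $ECE_{\mathcal I}(g)<\tau$ implies $TCE(g)\le108\tau$.*

With more bins the tolerance disappears and the factor tends to one.

**Theorem 2.** *There is a universal constant $C$ such that, for every $\mu$, every $B\ge1$ and every $g\in\mathcal G$,*
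$$\Big(1-\frac CB\Big)TCE(g)\le ECE_{\mathcal I_B}(g)\le TCE(g).$$

Both $TCE$ and $ECE_{\mathcal I}$ are 1-Lipschitz in $g$ for the norm $\|\cdot\|$. So if the true curve is only within $\Delta$ of $\mathcal G$, the lower bound of Theorem 2 loses at most $2\Delta$.

#### Consistency

Following Błasiok et al. (2023), a calibration measure is consistent if it is polynomially equivalent to the distance to calibration. Dong et al. (2024) derive consistency of their metric from Lipschitz hypotheses on the fitted curve and density. Without such hypotheses, TCE is not consistent uniformly over the beta prior (Proposition 1(f)). It becomes consistent when distance is measured on the representative scale.

**Definition 2 (Distance to calibration on the scale $T$).** For a law $D$ of $(\hat S,H)$, let
$$\underline{dCE}_T(D)=\inf E\big[|T(\hat S)-T(\hat S')|+|H-H'|\big].$$
The infimum is over couplings of $D$ with perfectly calibrated pairs $(\hat S',H')$ in $(0,1)\times\{0,1\}$.

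**Theorem 3.** *There is a universal constant $C'$ such that every $D$ with score law $\mu$ and calibration curve $g\in\mathcal G$ satisfies*
$$\underline{dCE}_T(D)\le TCE(g)\le C'\,\underline{dCE}_T(D).$$

#### Sample Efficiency

Since the number of bins no longer grows with the additive accuracy, bin counts alone attain the parametric rate.

**Corollary 1.** *Let $(\hat S_i,H_i)_{i\le N}$ be i.i.d. with score law $\mu$ and curve $g^*\in\mathcal G$. Put $\tau=\varepsilon/108$, take the representative bins for $(\mu,g_0,\tau)$, and set*
$$Z_j=\frac1N\sum_i(H_i-g_0(\hat S_i))\mathbf 1[\hat S_i\in I_j].$$
*If $N\ge32\tau^{-2}\ln(6/\delta)$, then (a) and (b) hold with probability at least $1-\delta$.*

*(a) The test $\max_j|Z_j|<3\tau/4$ accepts if $\|g^*-g_0\|\le\tau/2$ and rejects if $\|g^*-g_0\|>\varepsilon$.*

*(b) If $\|g^*-g_0\|\le\tau/2$, then some $\hat g\in\mathcal G$ has $\max_j|\int_{I_j}(\hat g-g_0)d\mu-Z_j|<\tau/4$, and every such $\hat g$ has $\|\hat g-g^*\|\le2\varepsilon$.*

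*(c) For any $N$ and $B$, with probability at least $1-\delta$, the ordinary empirical ECE on $\mathcal I_B$ lies in*
$$\big[(1-C/B)TCE(g^*)-\eta,\ TCE(g^*)+\eta\big],\qquad\eta=\sqrt{B/N}+\sqrt{2\ln(1/\delta)/N}.$$

Taking $g_0=g^*$ in (b) establishes the prediction of Dong et al. up to a universal constant. Every beta curve has three bins from which it is recovered with $O(\ln(1/\delta)/\varepsilon^2)$ samples.

## 4 Priors without Monotonicity

Let $\sigma$ be the logistic function. Let $V$ be a finite-dimensional space of $C^1$ functions on $(0,1)$ that contains the constants and whose members change sign at most $d\ge1$ times. Its *logistic prior* is
$$\mathcal G_V=\{\,s\mapsto\sigma(\operatorname{logit}s+u(s)):u\in V\,\}.$$
Two examples are polynomial scaling, where $V$ consists of the polynomials of degree at most $d$ in $\operatorname{logit}s$, and the beta family with $\alpha,\beta$ of arbitrary sign, where $d=2$.

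**Theorem 4.** *Let $0<\varepsilon\le1/20$ and $0<\tau\le1/2$.*

*(a) For every $V$ and $\mu$, some binning with at most $\lceil63d(2+\ln(1/\tau))/\varepsilon\rceil+1$ bins satisfies*
$$TCE(g)-ECE_{\mathcal I}(g)\le\varepsilon\,(TCE(g)+\tau)\quad\text{for all }g\in\mathcal G_V.\tag{2}$$

*(b) For either example with $d\ge2$, there is a $\mu$ for which (2) requires at least $\lfloor(d+1)/3\rfloor\lfloor\log_2(1/\tau)\rfloor/(20\varepsilon)$ bins.*

Thus the constraint $\alpha,\beta\ge0$ is essential in Theorem 2. Without it, no bounded number of bins gives a small purely relative bias for all $\mu$.

## 5 Results on Sharpness

**Proposition 1.**

*(a) Two bins fail. For every $\mu$ there is $c_\mu>0$ such that every two-bin partition admits $g\in\mathcal G$ with $ECE=0$ and $TCE\ge c_\mu$.*

*(b) The three bins must depend on $\tau$. For every $\gamma>0$ there is a $\mu$ such that every three-bin partition admits $g\in\mathcal G$ with $ECE<\gamma\,TCE$.*

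*(c) They must depend on $g_0$. For uniform $\mu$ and small $\tau$, every three-bin partition admits two beta curves at distance $\Omega(\sqrt\tau)$ whose bin integrals agree within $\tau$.*

*(d) The order $1/B$ in Theorem 2 is optimal, already for uniform $\mu$.*

*(e) Standard bins fail. For every $B$, there are $\mu$ and $g\in\mathcal G$ with $TCE\ge1/(3B)$ whose ECE on $B$ equal-width or equal-mass bins is arbitrarily small.*

*(f) Theorem 3 fails for $T(s)=s$. With beta class-conditional scores, TCE can tend to $1/2$ while the distance to calibration tends to $0$.*

## 6 Conclusion and Discussion

Under the beta prior, three bins are necessary and sufficient to certify a calibration curve at a given tolerance. A bounded number of bins measures TCE to a constant factor at all tolerances. For general logistic priors, the number of bins grows linearly in the number of crossings and logarithmically in the inverse tolerance.

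**Potential Impact, Limitations and Future Work.** These results justify audits that keep only a few counts, provided the bins are adapted to the prior. They have several limitations. The constant 108 is not optimized, and $C$ and $C'$ come from Ramsey's theorem and are very large. The constructions take $\mu$ as known, and we give no running-time bounds or experiments. Whether exactly $k$ bins suffice for monotone logistic priors with $k>3$ parameters remains open.

# Appendix

## A Theory Proof

Put $\ell_0(s)=\ln s$, $\ell_1(s)=-\ln(1-s)$ and $V_\beta=\operatorname{span}\{1,\ell_0,\ell_1\}$. The logit of a beta curve is $\alpha\ell_0+\beta\ell_1-c$. For $u=a\ell_0+b\ell_1-c$,
$$\frac{du}{d\ell_0}=a+b\,\frac s{1-s},\qquad\frac{du}{d\ell_1}=a\,\frac{1-s}s+b.\tag{3}$$
So each $u\in V_\beta$ is convex or concave as a function of $\ell_0$, and also as a function of $\ell_1$. It has at most one turning point, and at most two zeros unless it vanishes identically.

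For $q\in(0,1)$ and $y\in\mathbb R$, define
$$\varphi(q,y)=\frac{\sigma(\operatorname{logit}q+y)-q}{q(1-q)}=\frac{e^y-1}{1+q(e^y-1)}.$$
The last denominator lies between $1$ and $e^y$, and it exceeds $1-q$. Hence
$$1-e^{-|y|}\le|\varphi|\le e^{|y|}-1,\qquad\text{and}\quad|\varphi|\le2(1-e^{-|y|})\ \text{ if }y<0,\ q\le\tfrac12.\tag{4}$$

### A.1 The Proof of Theorem 1

Given three curves, say that one is *far above* at a point if it exceeds the larger of the other two by more than three times their absolute difference. Define *far below* symmetrically.

**Lemma 1.** *There are no $g_1,g_2,g_3\in\mathcal G$ and intervals $I_1<I_2<I_3$ such that each $g_j$ is far above at some point of $I_j$ and far below at another.*

*Proof.* Suppose they exist. Let $f_j=\operatorname{logit}g_j$, and call the six points $p_1<\dots<p_6$.

**Step 1: the order of the curves.** If "above" came first in one of $I_i,I_j$ and second in the other, $f_i-f_j$ would change sign three times. So the order is the same in all three intervals. Replacing every $g_j$ by $1-g_j$ if necessary, assume that "above" comes first. The logits remain in $V_\beta$, and the curves remain monotone. Since each difference has at most one turning point:

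- $f_1-f_2$ has signs $+,-,-,+$ at $p_1,\dots,p_4$, so it is positive and increasing from $p_4$ on.
- $f_2-f_3$ has signs $+,-,-,+$ at $p_3,\dots,p_6$, so it is positive and decreasing up to $p_3$.
- $f_1-f_3$ has signs $+,-,-,+$ at $p_1,p_2,p_5,p_6$, so it is negative on $[p_2,p_5]$.

Therefore
$$f_1>f_2>f_3\ \text{at }p_1,p_6;\qquad f_2>f_3>f_1\ \text{at }p_2,p_3;\qquad f_3>f_1>f_2\ \text{at }p_4,p_5.$$

**Step 2: sharp points.** At $p_i$, let $Q_i$ be the middle value of the three curves. Let $X_i>0$ be the logit gap between the far curve and the middle curve, and let $Y_i>0$ be the logit gap between the middle curve and the remaining one. Call $p_i$ *sharp* if $X_i>Y_i$.

None of the following pairs consists of two sharp points. Otherwise the listed member of $V_\beta$ would have signs $+,-,+,-$ at the listed points.

| Pair | Function | Points |
|---|---|---|
| $p_2,p_3$ | $f_1+f_2-2f_3$ | $p_1,p_2,p_3,p_4$ |
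| $p_4,p_5$ | $f_2+f_3-2f_1$ | $p_3,p_4,p_5,p_6$ |
| $p_1,p_6$ | $f_1+f_3-2f_2$ | $p_1,p_2,p_4,p_6$ |

We also have two pointwise facts.

(i) *If $p_i$ is not sharp, then $Y_i\ge X_i>\ln3$.* Indeed, (4) gives $e^{X_i}-1>3(1-e^{-Y_i})\ge3(1-e^{-X_i})$, so $e^{X_i}>3$.

(ii) *If $Y_i>\ln3$, then $Q_i<1/2$ for odd $i$ and $Q_i>1/2$ for even $i$.* For odd $i$ the far curve is above and is less than 1, so (4) gives $1-Q_i>3Q_i(1-Q_i)\cdot\frac23$. The even case is symmetric.

**Step 3: the contradiction.** One of $p_2,p_3$ is not sharp, and
$$Y_2=(f_2-f_3)(p_2)\ge(f_2-f_3)(p_3)=X_3.$$
In either case (i) gives $Y_2>\ln3$. By (ii), $g_2(p_2)>Q_2>1/2$.

Likewise, one of $p_4,p_5$ is not sharp, and
$$Y_5=(f_1-f_2)(p_5)\ge(f_1-f_2)(p_4)=X_4.$$
So $Y_5>\ln3$, and $g_2(p_5)<Q_5<1/2$.

Since $g_2$ is monotone, it follows that $Q_1=g_2(p_1)>1/2$ and $Q_6=g_2(p_6)<1/2$. By (i) and (ii), both $p_1$ and $p_6$ are sharp. This contradicts the table. ∎

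Fix a three-bin partition. Let $\mathcal A$ be the set of $g\in\mathcal G$ with $|\int_{I_j}(g-g_0)d\mu|<\tau$ for all $j$. It contains $g_0$.

**Lemma 2.** *For any four members of $\mathcal A$, there is a bin $I_j$ on which all their pairwise distances $\|\cdot\|_{I_j}$ are at most $36\tau$.*

*Proof.* The difference of two members changes sign at most twice, so it has constant sign on some bin. On that bin their distance is below $2\tau$. Assign such a bin to each pair.

We claim that any three members are within $18\tau$ of each other on some bin. If two of the three pairs are assigned the same bin, the triangle inequality gives $4\tau$. Otherwise, label the curves so that the two other than $g_j$, say $g'$ and $g''$, are assigned $I_j$. By Lemma 1, for some $j$ the curve $g_j$ is nowhere far above on $I_j$, or nowhere far below. In the first case $g_j-g'\le4|g'-g''|$ on $I_j$, so
$$\|g_j-g'\|_{I_j}=2\|(g_j-g')^+\|_{I_j}-\int_{I_j}(g_j-g')\,d\mu\le16\tau+2\tau.$$
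The same bound holds for $g''$, and the second case is symmetric. This proves the claim.

Four curves form four triples, and there are only three bins. So two triples share a bin. These two triples overlap and together contain all four curves, which gives $36\tau$. ∎

*Proof of Theorem 1.* Parametrize the partitions by their masses $m=(m_1,m_2,m_3)$ in the simplex. Since $\mu$ has no atoms, bin integrals of bounded functions are continuous in $m$. Define
$$U_j=\{m:\ \text{some }g\in\mathcal A(m)\text{ has }\|g-g_0\|_{I_j}>36\tau\}.$$
Each $U_j$ is relatively open and is disjoint from the face $m_j=0$.

Suppose $\Lambda>108\tau$ for every partition. Then the $U_j$ cover the simplex, and we can shrink them to a closed cover. Each face is covered by the sets indexed by its vertices. The theorem of Knaster, Kuratowski, and Mazurkiewicz (1929) states that the sets of such a closed cover have a common point. At that point there are $g_1,g_2,g_3\in\mathcal A$ with $\|g_j-g_0\|_{I_j}>36\tau$ for every $j$. This contradicts Lemma 2 for $g_0,g_1,g_2,g_3$. ∎

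### A.2 The Proof of Theorem 2

The main step shows that only boundedly many residuals can each dominate the others around a crossing of its own. Put $\kappa=1/100$.

**Lemma 3.** *For some universal $K$, the following configuration does not exist: beta curves with residuals $r_1,\dots,r_K$, weights $w_k>0$, disjoint intervals $I_k\subset(0,\frac12]$, and points $x_k^\pm\in I_k$ with $\pm r_k(x_k^\pm)>0$, such that*
$$w_k|r_k(x)|\le\kappa\,w_l|r_l(x)|\qquad\text{for }k\ne l,\ x\in\{x_l^+,x_l^-\}.\tag{5}$$

*Proof.* Write $x_k=x_k^-$, $u_k=\operatorname{logit}g_k-\operatorname{logit}s$, and $\varphi_k(s)=\varphi(s,u_k(s))$. Then (5) also holds with $\varphi_k$ in place of $r_k$. The coefficients of $u_k$ in (3) satisfy $a,b\ge-1$. On $(0,\frac12]$, the formula for $\varphi$ and (4) give
$$|\varphi_k|\ge\tfrac12\min(|u_k|,1);\qquad|\varphi_k|\le2\min(|u_k|,1)\ \text{ if }u_k\le1;\qquad\varphi_k\ge\tfrac12\min(u_k,1/s)\ \text{ if }u_k>0.\tag{6}$$

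**Step 1: extracting a chain.** Say that $k$ is *large on* $l$ if $|u_k|\ge1$ at both $x_l^\pm$. We claim that any 36 indices include distinct $k,l$ with $k$ large on $l$.

Suppose not. Since $|u_k|=1$ at no more than four points, $|u_k|<1$ throughout all but at most four of the other intervals. Join $k$ to these exceptions. The resulting graph has average degree at most 8, so by Turán's theorem it has four independent vertices. For distinct $k,l$ among them, (5) and (6) give
$$w_k|u_k(x_l)|\le4\kappa\,w_l|u_l(x_l)|.$$
The $4\times4$ matrix $(w_ku_k(x_l))$ is then strictly diagonally dominant by columns, hence invertible. This contradicts $\dim V_\beta=3$.

Color each pair according to whether its left member is large on its right member, otherwise the reverse, or neither. If $K$ is large, Ramsey's theorem gives 36 indices of one color, and by the claim that color is not the third. After renumbering, we have intervals $I_1,\dots,I_7$, moving steadily left or steadily right, such that $k$ is large on $l$ whenever $k<l$.

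**Step 2: the gaps grow geometrically.** Put $\eta_k=\min(|u_k(x_k)|,1)$ and $\theta_k=\min(\eta_k,u_k(x_k^+))$. Multiplying two instances of (5) gives
$$|\varphi_k(y)|\,|\varphi_l(x_k)|\le2\kappa^2\eta_k|\varphi_l(y)|\qquad(k\ne l,\ y\in\{x_l^\pm\}).\tag{7}$$
Let $k<l$. By (6), $|\varphi_k(y)|\ge\frac12$ for both choices of $y$, and $|\varphi_l(y)|\le2\theta_l$ for at least one. Thus $|\varphi_l(x_k)|\le8\kappa^2\eta_k\theta_l$, and (6) yields
$$|u_l(x_k)|\le\kappa\,\eta_k\theta_l\qquad(k<l).\tag{8}$$

For $l\ge2$, let $y_l$ be whichever of $x_l^\pm$ is nearer to $x_{l-1}$. Choose $v=\pm u_l$ so that $v(y_l)\ge\theta_l$. Then $v$ is smaller at $x_{l-1}$ and negative at the farther point. So $u_l$ has a turning point between these two, and $v$ is concave in $p$ for both $p=\ell_0$ and $p=\ell_1$.

Write $\Delta_k=|p(x_{k+1})-p(x_k)|$ and take $l=k+2$. Extrapolating the concave function $v$ from $x_k$ and $x_{k+1}$ to $y_l$, and using (8), we get
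$$\theta_l\le\kappa\theta_l+\kappa(\eta_k+\eta_{k+1})\theta_l\,\Delta_{k+1}/\Delta_k.$$
Hence
$$\Delta_k\le2\kappa(\eta_k+\eta_{k+1})\Delta_{k+1}\le\Delta_{k+1}/25\qquad(1\le k\le5).\tag{9}$$
Let $D_k$ denote $\Delta_k$ for $p=\ell_0$. The case $k=2$ of (9) shows that
$$\eta_2\le8D_1\ \text{ and }\ \eta_3\le8D_2\quad\Longrightarrow\quad D_3\ge\frac1{32\kappa}>3.\tag{10}$$
Also, by (8),
$$u_k(x_{k-1})-u_k(x_k)\ge\eta_k/2\qquad(k\ge2).\tag{11}$$

**Step 3: the chain cannot move left.** Suppose it does. With $p=\ell_1$, (9) gives $\Delta_1+\Delta_2+\Delta_3\le\Delta_4\le\ell_1(x_4)$. So $\ell_1(x_1)\le2\ell_1(x_4)$. Since $\ell_1(s)/s$ is increasing, $x_1\le2x_4$, and therefore $D_3\le\ln2$.

For $k=2,3$, the turning point $s^*$ of $u_k$ lies in $[x_4,x_1]$, and $a=-bs^*/(1-s^*)$. One of $a,b$ lies in $[-1,0)$ and $s^*\le\frac12$, so $|a|\le1$. The odds $s/(1-s)$ vary by a factor of at most 4 on $[x_4,x_1]$. By (3), $|du_k/d\ell_0|\le4$ there. Now (11) gives the hypothesis of (10), whose conclusion contradicts $D_3\le\ln2$.

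**Step 4: the chain cannot move right.** Suppose it does. On $(0,\frac12]$ we have $du_k/d\ell_0\ge-2$. So (11) and (10) give $D_3>3$.

Let $2\le k\le6$. Since $u_k$ has a turning point, $ab<0$. If $a>0>b$, then $u_k$ is concave and $x_k^+<x_k$. On $[x_k,\frac12]$ it is then negative, and it exceeds $u_k(x_k^+)+b\,\ell_1(\frac12)>-\ln2$. This is impossible because $k$ is large on $k+1$. So $a<0<b$, the function $u_k$ is convex in $\ell_0$, and $x_k<x_k^+$.

Now let $k\in\{3,4\}$. Since $du_k/d\ell_0\ge a$, (11) gives $|a|\ge\eta_k/(2D_3)$. At $x_{k+1}$, both $u_k$ and its derivative are positive. So for $s\ge x_{k+1}$,
$$\frac{du_k}{d\ell_0}\ge|a|\Big(\frac s{x_{k+1}}-1\Big)\ge|a|\big(\ell_0(s)-\ell_0(x_{k+1})\big).$$
Integrating, and using $D_5\ge4$, we get $u_k(x_6)\ge|a|D_5^2/2\ge\eta_kD_5/D_3$. Moreover, $1/x_6\ge e^{D_6}\ge\eta_kD_5/D_3$. By (6), $\varphi_k(x_6)\ge\eta_kD_5/(2D_3)$. Substituting this into (7) with $y=x_6$, and using (6) again, gives
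$$|u_6(x_k)|\le\kappa\,\eta_6D_3/D_5\qquad(k=3,4).$$
Finally, convexity of $u_6$ gives
$$\eta_6\le-u_6(x_6)\le\kappa\eta_6\frac{D_3}{D_5}\Big(1+2\,\frac{D_4+D_5}{D_3}\Big)\le5\kappa\eta_6,$$
which is a contradiction. ∎

*Proof of Theorem 2.* Take finitely many disjoint intervals $I_i\subset(0,\frac12]$ and beta residuals $r_i$. Put $w_i=1/\|r_i\|$ and $e_i=w_i\min(\|r_i^+\|_{I_i},\|r_i^-\|_{I_i})$, and discard indices with $e_i=0$. We show that $Z=\sum_ie_i$ is at most $K^2/\kappa$.

Draw $K$ indices independently with probabilities $e_i/Z$, and relabel the draws $1,\dots,K$. For $k\ne l$, put $M_{kl}=w_k\|r_k\|_{I_l}/e_l$. The intervals are disjoint, so $E\,M_{kl}\le1/Z$. If $Z>K^2/\kappa$, some outcome has $\sum_{k\ne l}M_{kl}<\kappa$. Its indices are distinct, since a repetition gives $M_{kl}\ge2$. For each $l$ and each sign,
$$\int_{I_l}\sum_{k\ne l}w_k|r_k|\,d\mu<\kappa e_l\le\kappa\int_{I_l}w_lr_l^\pm\,d\mu.$$
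So there are points $x_l^\pm\in I_l$ at which the left integrand is smaller than $\kappa w_lr_l^\pm$. These points satisfy (5), contradicting Lemma 3.

The reflection $g(s)\mapsto1-g(1-s)$ preserves $\mathcal G$, so the same bound holds on $[\frac12,1)$. At most one interval of a disjoint family lies in neither half. Hence $2F_\infty\le C_0:=4K^2/\kappa+2$.

By definition, $F(y)\ge F(x)+e((x,y])$ for $x<y$. Exhausting an arbitrary interval $I$ by such subintervals, up to null sets, gives
$$e(I)\le C_0\operatorname{diam}T(I).\tag{12}$$
A beta residual changes sign in at most two bins. So (1) and (12) prove the theorem with $C=4C_0$. ∎

### A.3 The Proof of Theorem 3

For the first inequality, take $\hat S'=\hat S$ and couple $H$ optimally with $H'\sim\mathrm{Bernoulli}(\hat S)$.

For the second, assume $\|r\|>0$. The zeros of $r$ split $(0,1)$ into at most three intervals, and one of them, $J$, has $\|r\|_J\ge\|r\|/3$. Suppose $r>0$ on $J$; the other case is symmetric. Put $h=1/(24C_0)$.

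For each endpoint $\zeta\in(0,1)$ of $J$, consider the window $\{s:|T(s)-T(\zeta)|\le h\}$. By (12), $r^-$ or $r^+$ has mass at most $\|r\|/12$ there. Define a ramp that is linear in $T$, has width $h$, and rises from 0 to 1 in the direction of $J$. Place it in the outer half of the window if $r^-$ has small mass, and in the inner half otherwise. Let $\chi$ be the minimum of the ramps, or 1 if there are none. Each ramp costs at most $\|r\|/12$, so
$$\int\chi r\,d\mu\ge\|r\|/6.$$

The function $\chi(s)(y-s)$ has mean $\int\chi r\,d\mu$ under $D$, and mean zero under every calibrated law. Since $|s-s'|\le2|T(s)-T(s')|$, it is $(24C_0+2)$-Lipschitz for the cost in Definition 2. Thus $C'=6(24C_0+2)$ works. ∎

### A.4 The Proof of Corollary 1

By Hoeffding's inequality, with probability at least $1-\delta$ all three $Z_j$ differ from $\int_{I_j}(g^*-g_0)d\mu$ by less than $\tau/4$. Work on this event.

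If $\|g^*-g_0\|\le\tau/2$, the test accepts. If the test accepts, every bin integral is below $\tau$ in absolute value, and Theorem 1 gives $\|g^*-g_0\|\le\varepsilon$. This proves (a).

In (b), the curve $g^*$ is feasible. Every feasible $\hat g$ has $|\int_{I_j}(\hat g-g_0)d\mu|<\tau$ for all $j$. So $\|\hat g-g^*\|\le\varepsilon+\tau/2$.

For (c), let $G$ be the sum over bins of the absolute sampling errors of $\frac1N\sum_i(H_i-\hat S_i)\mathbf1[\hat S_i\in I]$. Then $EG\le\sum_I\sqrt{\mu(I)/N}\le\sqrt{B/N}$, and changing one sample changes $G$ by at most $2/N$. McDiarmid's inequality and Theorem 2 finish the proof. ∎

### A.5 The Proof of Theorem 4

Write $\operatorname{TV}$ for total variation on $(0,1)$. Put $\psi(y)=\operatorname{sign}(y)(1-e^{-|y|})$ and $L=2+\ln(1/\tau)$.

**Lemma 4.** *For $v_1,\dots,v_n\in V$ and $W=\sum_i|v_i|$, we have $\int_0^1e^{-W}\sum_i|v_i'|\,ds\le2\pi d$.*

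*Proof.* Put $v_0=1$ and $q_i=v_i/(1+W)$. Let $Z_i$ and $G_i$ be independent standard normal variables. Let $\mathbf e(s)$ be the Euclidean unit vector in the direction $(v_i(s)/|Z_i|)_{i=0}^n$.

The variable $X_i=v_i^2/Z_i^2$ has Laplace transform $Ee^{-tX_i}=e^{-|v_i|\sqrt{2t}}$. Hence
$$E\,\mathbf e_i^2=\int_0^\infty E\big[X_ie^{-t\sum_jX_j}\big]dt=\int_0^\infty\frac{|v_i|}{\sqrt{2t}}\,e^{-(1+W)\sqrt{2t}}\,dt=|q_i|.$$
Thus $q_i=E[\mathbf e_i|\mathbf e_i|]$. By Cauchy–Schwarz,
$$\sum_i|q_i(s)-q_i(s')|\le2E\|\mathbf e(s)-\mathbf e(s')\|_2\le2E\angle(\mathbf e(s),\mathbf e(s'))=2\pi P\big(U(s)U(s')<0\big),$$
where $U=\sum_iG_iv_i/|Z_i|\in V$. Summing over consecutive points of any finite grid gives $\sum_{i\ge0}\operatorname{TV}(q_i)\le2\pi d$.

Almost everywhere $v_i'=(1+W)(q_i'-v_iq_0')$. Therefore
$$\sum_{i\ge1}|v_i'|\le(1+W)\max(1,W)\sum_{i\ge0}|q_i'|\le e^W\sum_{i\ge0}|q_i'|.$$
Dividing by $e^W$ and integrating proves the lemma. ∎

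**Lemma 5.** *Let $u_1,\dots,u_m\in V$ and $\lambda_t\ge0$ with $\sum_t\lambda_t\le1/\tau$. Put $M=1+\sum_t\lambda_t|\psi(u_t)|$. Then $\sum_t\lambda_t\operatorname{TV}(\psi(u_t)/M)\le4\pi dL$.*

*Proof.* Put $A=\sum_t\lambda_te^{-|u_t|}|u_t'|=\sum_t\lambda_t|(\psi\circ u_t)'|$. Lemma 4 with $n=1$ gives $\int A\le2\pi d/\tau$.

For $\xi>0$, form a list containing $P_t$ copies of $u_t$, where the $P_t\sim\mathrm{Poisson}(\xi\lambda_t)$ are independent. Then
$$E\Big[e^{-\sum_tP_t|u_t|}\sum_tP_t|u_t'|\Big]=\xi A\,e^{-\xi(M-1)}.$$
Applying Lemma 4 to the list gives $\int Ae^{-\xi(M-1)}\le2\pi d/\xi$. Combining the two bounds,
$$\int\frac AM=\int_0^\infty\!\!\int Ae^{-\xi M}\,ds\,d\xi\le2\pi d\int_0^\infty e^{-\xi}\min\Big(\frac1\tau,\frac1\xi\Big)d\xi\le2\pi dL.$$
Finally, $|M'|\le A$, so $\sum_t\lambda_t|(\psi(u_t)/M)'|\le2A/M$. ∎

*Proof of (a).* Put $d\nu_0=s(1-s)\,d\mu$ and $\rho(u)=\int|\psi(u)|\,d\nu_0$. By (4), $\rho(u)$ is at most the TCE of the corresponding curve. Call $h:(0,1)\to(0,\frac54]$ *admissible* if it has bounded variation and $\int h^{-1}d\nu_0\le1$. The admissible functions form a convex set.

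Given $u_1,\dots,u_m$ and a probability vector $(p_t)$, put $\lambda_t=p_t/(\rho(u_t)+\tau)$. Then $\int M\,d\nu_0\le\frac54$, so $h=(\int M\,d\nu_0)/M$ is admissible. By Lemma 5,
$$\sum_tp_t\,\frac{\operatorname{TV}(\psi(u_t)h)}{\rho(u_t)+\tau}\le5\pi dL.$$
Each ratio is convex in $h$. By separation in $\mathbb R^m$, some admissible $h_m$ makes all $m$ ratios at most $5\pi dL+1/m$.

Let $u_1=1,u_2,\dots$ be dense in $V$. The constraint for $u_1$ bounds $\operatorname{TV}(h_m)$ uniformly. By Helly's selection theorem, a subsequence converges pointwise to some $h\ge0$. By Fatou's lemma, $d\nu=h^{-1}d\nu_0$ has mass at most 1. Total variation is lower semicontinuous under pointwise limits and $\rho$ is continuous, so
$$\operatorname{TV}(\psi(u)h)\le5\pi dL\,(\rho(u)+\tau)\qquad\text{for all }u\in V.$$

Divide $(0,1)$ into $B'=\lceil63dL/\varepsilon\rceil$ intervals of equal $\nu$-mass, and add a cut at $\frac12$. Suppose $u$ changes sign in a bin $I$. Then $\Phi=\psi(u)h$ vanishes somewhere in $I$, so $|\Phi|\le\operatorname{TV}_I(\Phi)$ on $I$. If $I\subset(0,\frac12]$, then (4) gives
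$$\|r^-\|_I\le2\int_I|\Phi|\,d\nu\le2\operatorname{TV}_I(\Phi)/B'.$$
If $I\subset[\frac12,1)$, the same bound holds for $r^+$ by reflection. By (1), the bias is at most $20\pi dL(TCE+\tau)/B'$, which proves (2). ∎

*Proof of (b).* Put $m=\lfloor(d+1)/3\rfloor$ and $n=\lfloor\log_2(1/\tau)\rfloor$. Fix distinct $s_1,\dots,s_m\in(0.4,0.6)$. In both examples, the value and first two derivatives of $u\in V$ can be prescribed at all the $s_i$. For polynomials this is Hermite interpolation. For $V_\beta$ it follows from $\ell_0'\ell_1''-\ell_1'\ell_0''>0$. By Taylor's theorem, for any quadratics $q_i$ there are $u_\gamma\in V$ with
$$u_\gamma(s_i+\gamma y)=q_i(y)+O(\gamma)\quad\text{as }\gamma\to0,\tag{13}$$
uniformly for bounded $y$ and bounded coefficients.

For $0\le k<n$, let *level* $k$ consist of the $m$ pieces $s_i+\gamma[R^k,2R^k]$. Give it mass $w_k=2^{-k}/\sum_{j<n}2^{-j}$, spread uniformly. Then $w_k\ge\tau$ and $\sum_{j\ge k}w_j\le2w_k$. We choose $R$ large and then $\gamma$ small. The $o(1)$ terms below are uniform over binnings.

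Suppose there are fewer than $mn/(20\varepsilon)$ bins. Then some level $k$ contains fewer than $m/(20\varepsilon)$ cuts. Let $\theta_i$ be the fraction of its $i$-th piece occupied by the longest uncut subinterval. By convexity, the average of the $\theta_i$ is at least $(1+1/(20\varepsilon))^{-1}\ge10\varepsilon$.

Let $s_i+\gamma z_i$ be the midpoint of that subinterval, and apply (13) to
$$q_i(y)=R^{1/2-2k}\,y\,(y-z_i).$$
On the levels below $k$, $|q_i|\le4/\sqrt R$. Hence $TCE\le2w_k+o(1)$.

On level $k$, $q_i$ changes sign at $z_i$, and $|q_i|\ge R^{1/4}$ outside a fraction $2R^{-1/4}$ of the piece. So $|r|\ge0.4-o(1)$ on almost all of both halves of each uncut subinterval, with opposite signs. By (1), the bias is at least $4\varepsilon w_k-o(1)$. But (2) permits at most $3\varepsilon w_k+o(1)$. ∎

### A.6 The Proof of Proposition 1

We use repeatedly that a step $\mathbf1[s>\zeta]$ is an $L_1(\mu)$-limit of beta curves.

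**(a)** Take $\alpha=0$, and choose $c=c(\beta)$ so that $\int r\,d\mu=0$. If one bin is null, $ECE=0$ already. Otherwise, the integral of $r$ over the left bin is positive at $\beta=0$, where $g$ is constant. It is negative for large $\beta$, where $g$ approaches a step. So some $\beta$ gives $ECE=0$.

The curves with $\alpha=0$ stay a positive distance from the diagonal. Otherwise a sequence of them would converge to it almost everywhere, and hence at three distinct points. Their parameters would then converge to $(1,1,0)$, which is impossible.

**(b)** Let $R$ be large, put $s_0=e^{-R}$, and let $\gamma'>0$ be sufficiently small given $R$. Before normalization, place three pairs of atoms:

- masses $1$ and $s_0$ at the points $s_0$ and $s_0+\gamma'$;
- mass $s_0^2$ at each of $2s_0$ and $3s_0$;
- mass $s_0^3/\sqrt R$ at each of $1/3$ and $2/3$.

A steep curve that jumps inside the first pair has residual mass of order $s_0$ there, balanced up to $o(s_0)$. Its residual mass elsewhere is $O(s_0^2)$.

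For the other pairs, use $u=a(\ell_0-\ell_0(s_0))+b(\ell_1-\ell_1(s_0))$. Its residual on the first pair vanishes as $\gamma'\to0$.

With $a=-1$, the intermediate value theorem gives $b\in(0,1/s_0)$ that balances the second pair. The residual mass is of order $s_0^3$ there and $O(s_0^3/\sqrt R)$ on the third pair.

With $a=-1/R$, some $b\in(0,3)$ balances the third pair. The residual mass is of order $s_0^3/\sqrt R$ there and $O(s_0^3/R)$ on the second pair.

Now spread the atoms over sufficiently short intervals. Two cuts leave some pair inside a single bin, and the curve for that pair has $ECE/TCE=O(R^{-1/2})$.

**(c)** Some bin contains a subinterval of $[\frac14,\frac34]$ of length $\frac16$. Let $\zeta$ be its midpoint and put $w=\sqrt\tau$. Take $\sigma((\operatorname{logit}s-\operatorname{logit}\zeta)/w)$, and a second such curve with $2w$ in place of $w$, shifted to have the same mean. Their distance is of order $w$. Outside that bin they differ by $e^{-\Omega(1/w)}$, so all their bin integrals differ by $e^{-\Omega(1/w)}<\tau$.

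**(d)** Some bin contains a subinterval of $[\frac14,\frac34]$ of length $1/(2B)$. By (1), a step at its midpoint has bias at least $1/(8B)$, while $TCE\le1$.

**(e)** Put mass $1-1/B$ very near 0. Put mass $1/B$ in a very short window near $\frac12$ that avoids the equal-width cuts. In both binnings the window lies inside one bin. A step that balances the window has $TCE$ close to $1/(2B)$ and $ECE$ close to 0.

**(f)** This is the two-point example of Błasiok et al. (2023), realized within the prior. Let $H$ be a fair coin, and let $\hat S\sim Beta(n(\frac12\pm\gamma),n(\frac12\mp\gamma))$, with the upper signs when $H=1$. The calibration curve lies in $\mathcal G$. As $n\to\infty$, $TCE\to\frac12-\gamma$. Moving every score to $\frac12$ gives a calibrated law, at a cost tending to $\gamma$. Now let $\gamma\to0$. ∎
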